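# Exact Convergence Region and Worst-Case Linear Rate of the Stationary Alternating Step Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, for each constraint matrix, the constant parameter values for which the alternating step method of Eckstein and Bertsekas converges on every solvable linear program. It also determines the worst-case linear rate. The row weights may be arbitrary positive numbers. If $\sigma$ is the norm of the scaled matrix, the relaxation factor must satisfy $0<\rho<2$ when $\sigma\le1$, and $0<\rho<2-2\sqrt{1-\sigma^{-2}}$ when $\sigma>1$. In this range, the worst-case convergence factor $\tau$ is given by the roots of two explicit quadratics. Every factor larger than $\tau$ is valid after a delay proportional to the initial error divided by the sharpness of the program. No nondegeneracy is assumed, and the constants are independent of the costs, right-hand side, bounds and starting point. No factor smaller than $\tau$ is valid. On infeasible or unbounded programs, the iterates approach a ray with asymptotic factor at most $\tau$. The results extend to different penalties in the primal and dual steps, provided the effective dual relaxation factor is less than 2.

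**Key Words:** Linear programming, alternating step method, linear convergence, step sizes, monotropic programming

## 1. Introduction

This paper determines when, and how fast, the *alternating step method* with constant parameters solves linear programs. The method, due to Eckstein and Bertsekas (1990), uses a penalty $\lambda$, a relaxation factor $\rho$, and a weight $q_i$ for each constraint. Their Theorem 4 gives global linear convergence under three hypotheses: the program has an optimal solution, the relaxation factors do not exceed 1, and each $q_i$ is an integer no smaller than the number $d(i)$ of nonzeroes in row $i$. Its convergence factor depends on all the data and on the size of the iterates. Their experiments also use a second penalty $\lambda'$ in the dual step, as a heuristic.

We allow arbitrary positive constants $q_i,\lambda,\lambda',\rho$, and put $\rho'=\rho\lambda'/\lambda$. Consider the scaled matrix with entries $a_{ij}/(\sqrt{q_i}\,\|a_j\|)$, where $a_j\ne0$ is column $j$ of the constraint matrix. Let $\sigma_{\max}$ be its norm, and let $\sigma_{\min}$ be the least singular value of any submatrix formed by linearly independent columns. The original weights give $\sigma_{\max}\le1$. Our condition on the parameters is

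$$\rho<2,\qquad \rho'<2,\qquad \Big(1-\frac\rho2\Big)\Big(1-\frac{\rho'}2\Big)>1-\frac1{\sigma_{\max}^2}. \tag{C}$$

Let $R(s)$ be the largest modulus of a root of

$$\varphi_s(\zeta)=(\zeta-1)^2+s^2\big[(\rho+\rho')(\zeta-1)+\rho\rho'\big],$$

and define

$$\tau=\max\{\,|1-\rho|,\ R(\sigma_{\min}),\ R(\sigma_{\max})\,\}. \tag{1}$$

Our main result, Theorem 3, shows that under (C) the number $\tau$ is the exact worst-case convergence factor over all linear programs with the given matrix. It also shows that (C) is necessary for convergence whenever $\lambda'=\lambda$, or $\rho'<2$, or $\sigma_{\max}\ge1$.

Section 2 states the method, and Section 3 proves convergence under (C) for monotropic programs that have a Kuhn-Tucker pair. For $\rho=\rho'=1$, the method is a diagonally preconditioned primal-dual hybrid gradient (PDHG) method, as in Pock and Chambolle (2011). For $\rho=1$, condition (C) reads $\rho'<2$ and $\sigma_{\max}^2<4/(2+\rho')$. Convergence in that case, and tightness of the bound, are due to He, Ma and Yuan (2020); see also Banert, Upadhyaya and Giselsson (2023). To our knowledge the full region is new. It contains arbitrarily large values of $\sigma_{\max}$.

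Section 4 gives an explicit contraction estimate for solvable linear programs, valid from the first iteration throughout (C). Linear convergence of over-relaxation with the original weights, which Eckstein and Bertsekas left open, already follows from the error-bound theory of averaged maps (Liang, Fadili and Peyré 2016; van Treek et al. 2025). Jiang (2026) notes local linear convergence for $\rho=\rho'=1$ and $\sigma_{\max}^2<4/3$.

Section 5 establishes the exact rate. Spectral descriptions of the final phase are well known under nondegeneracy (Boley 2013). Lu and Yang (2023) bound both phases of PDHG without that assumption, in terms of constants attached to the limit point. The closest work is that of Liu, Lu and Ge (2027). For $\rho=\rho'=1$ and $\sigma_{\max}<1$, they prove that PDHG eventually becomes a linear iteration even at a degenerate limit, and they deduce a local rate. We borrow their generating-function idea, and use it to bound the decay of the degenerate variables throughout (C). A compactness argument then makes the bound uniform in the data and the limit point. For programs without a solution, we use a reduction of the kind introduced by Applegate et al. (2024).

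Section 6 finds the parameters that minimize $\tau$ and gives examples. All our results concern the iteration without restarts. Other first-order algorithms have better dependence on conditioning or on the data (Applegate et al. 2023; Cole et al. 2023).

## 2. The Alternating Step Method

Consider the monotropic program

$$\text{minimize } h(x)=\sum_{j=1}^n h_j(x_j)\quad\text{subject to } Ax=b, \tag{MP}$$

where the $h_j$ are closed proper convex and the $m\times n$ matrix $A$ has no zero column. Starting from any $(y^0,\pi^0)$, the method computes

$$x_j^{k+1}=\arg\min_{x_j}\Big\{h_j(x_j)-(a_j^{\mathsf T}\pi^k)x_j+\frac{\lambda\|a_j\|^2}{2}\Big(x_j-y_j^k-\frac1{\|a_j\|^2}\sum_i\frac{a_{ij}(b-Ay^k)_i}{q_i}\Big)^2\Big\},$$

$$y^{k+1}=(1-\rho)y^k+\rho x^{k+1},\qquad \pi_i^{k+1}=\pi_i^k+\frac{\rho\lambda'}{q_i}(b-Ax^{k+1})_i .$$

We change units by multiplying $x_j$ and $y_j$ by $\sqrt\lambda\,\|a_j\|$, $\pi_i$ by $\sqrt{q_i/\lambda}$, and $b_i$ by $\sqrt{\lambda/q_i}$. The constraint matrix then becomes the scaled matrix of Section 1. *From now on, all data and variables are in these units.* With $G=I-A^{\mathsf T}A$, the method is

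$$\boxed{\begin{aligned}x^{k+1}&=\operatorname{prox}_h\big(Gy^k+A^{\mathsf T}(\pi^k+b)\big),\\ y^{k+1}&=(1-\rho)y^k+\rho x^{k+1},\\ \pi^{k+1}&=\pi^k+\rho'(b-Ax^{k+1}),\end{aligned}}$$

where $\operatorname{prox}_h=(I+\partial h)^{-1}$. We write $z=(y,\pi)$ and $z^{k+1}=Sz^k$. If $q_i\ge d(i)$ for all $i$, the Cauchy-Schwarz inequality applied to each row gives $\sigma_{\max}\le1$. For smaller weights, $G$ may be indefinite.

Given $z$, let $x$ be the point produced by the first step, and put

$$\xi=y-x,\qquad \beta=Ax-b,\qquad g=(\xi,\beta).$$

Then $z-Sz=(\rho\xi,\rho'\beta)$, and the optimality condition defining $x$ is

$$v:=A^{\mathsf T}(\pi-\beta)+G\xi\in\partial h(x). \tag{2}$$

Thus the fixed points of $S$ are exactly the *Kuhn-Tucker pairs*, that is, the pairs $(x^*,\pi^*)$ with $Ax^*=b$ and $A^{\mathsf T}\pi^*\in\partial h(x^*)$. We denote their set by $Z^*$. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the Euclidean norm.

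## 3. Monotropic Programming

Assume (C), and define

$$\omega=\Big(1-\frac\rho2\Big)\Big(1-\frac{\rho'}2\Big),\qquad \eta=1-(1-\omega)\sigma_{\max}^2>0,\qquad H=I-(1-2\omega)A^{\mathsf T}A .$$

Since $0<\omega<1$, we have $H\succeq\eta I$. Hence

$$|z|^2=\frac1\rho\,y^{\mathsf T}Hy+\frac1{\rho'}\|\pi\|^2$$

defines a norm. Also let

$$\mu=\min\Big\{\frac{(2-\rho)\eta}{1+2\sigma_{\max}^2},\ 1-\frac{\rho'}2\Big\}\in(0,1).$$

**Lemma 1.** Assume (C). Let $\Delta$ denote the difference between the quantities associated with any two points $z_1,z_2$. Then

$$|\Delta z|^2-|\Delta Sz|^2\ \ge\ 2\,\Delta x^{\mathsf T}\Delta v+\mu\|\Delta g\|^2,\qquad \Delta x^{\mathsf T}\Delta v\ge0 .$$

In particular, $S$ is nonexpansive in the norm $|\cdot|$.

**Proof.** The second inequality is the monotonicity of $\partial h$. For the first, omit the symbol $\Delta$, so that $Ax=\beta$ and $Ay=\beta+A\xi$. By (2),

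$$x^{\mathsf T}v=\xi^{\mathsf T}y+\beta^{\mathsf T}\pi-\|\xi\|^2-\|\beta\|^2-\beta^{\mathsf T}A\xi .$$

Since $\xi^{\mathsf T}Hy=\xi^{\mathsf T}y-(1-2\omega)(A\xi)^{\mathsf T}(\beta+A\xi)$, it follows that

$$\xi^{\mathsf T}Hy+\beta^{\mathsf T}\pi=x^{\mathsf T}v+\xi^{\mathsf T}H\xi+\|\beta\|^2+2\omega\,\beta^{\mathsf T}A\xi .$$

Put $\bar\beta=\beta+(1-\rho/2)A\xi$. Expanding the norms and completing the square gives

$$\begin{aligned}|z|^2-|Sz|^2&=2x^{\mathsf T}v+(2-\rho)\xi^{\mathsf T}H\xi+(2-\rho')\|\beta\|^2+4\omega\,\beta^{\mathsf T}A\xi\\&=2x^{\mathsf T}v+(2-\rho)\big(\|\xi\|^2-(1-\omega)\|A\xi\|^2\big)+(2-\rho')\|\bar\beta\|^2\\&\ge 2x^{\mathsf T}v+(2-\rho)\eta\|\xi\|^2+(2-\rho')\|\bar\beta\|^2 .\end{aligned}$$

Finally, $\|g\|^2\le(1+2\sigma_{\max}^2)\|\xi\|^2+2\|\bar\beta\|^2$. ■

When $Z^*\neq\emptyset$, let $\delta(z)$ be the distance from $z$ to $Z^*$ in the norm $|\cdot|$, and let $\delta_k=\delta(z^k)$.

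**Theorem 1.** If (C) holds and (MP) has a Kuhn-Tucker pair, then $z^k$ converges to some $z^\infty\in Z^*$, and $|z^k-z^\infty|\le2\delta_k$ for all $k$.

**Proof.** Apply Lemma 1 to $z^k$ and any $z^*\in Z^*$. The sequence $|z^k-z^*|$ is nonincreasing, and $z^k-Sz^k\to0$. Hence $\{z^k\}$ has a cluster point $z^\infty$, which is a fixed point of $S$. Taking $z^*=z^\infty$ gives convergence. Taking $z^*$ nearest to $z^k$ gives $|z^\infty-z^*|\le\delta_k$, and hence the last claim. ■

We next prepare a sensitivity result. For a positive diagonal matrix $D$, let $K_D=DA^{\mathsf T}(ADA^{\mathsf T})^+$, where $+$ denotes the pseudoinverse. The following bound is classical (Stewart 1989; Todd 1990; Ben-Tal and Teboulle 1990).

**Lemma 2.** The matrix $AK_D$ is the orthogonal projector onto the range of $A$, and $\|K_D\|\le1/\sigma_{\min}$.

**Proof.** Suppose first that $A$ has full row rank. Then $K_D$ is a convex combination of the inverses of the bases of $A$, each padded with zero rows (Ben-Tal and Teboulle 1990). Both claims follow. In general, write $A=UA_0$, where $U$ has orthonormal columns and $A_0$ has full row rank, and apply the first case to $A_0$. ■

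Call $(x,p)$ a *$(\beta,\gamma)$-pair* if $Ax=b+\beta$ and $A^{\mathsf T}p+\gamma\in\partial h(x)$. The next lemma removes the two perturbations one at a time. It is in the tradition of proximity theorems for separable programs (Hochbaum and Shanthikumar 1990).

**Lemma 3.** Suppose $Z^*\ne\emptyset$, and let $(x,p)$ be a $(\beta,\gamma)$-pair. There are matrices $K,K'$, having both properties in Lemma 2, such that

- $\hat x=x-K\beta$ is the primal part of a $(0,\gamma)$-pair;
- $\hat p=p+K'^{\mathsf T}\gamma$ is the dual part of a $(\beta,0)$-pair.

**Proof.** Let $0<\varepsilon<1$. The map $\partial h_j$ is monotone and $I+\varepsilon\partial h_j$ is onto. Therefore the set

$$\{(s+\varepsilon t,\ t+\varepsilon s): t\in\partial h_j(s)\}$$

is the graph of a function $\psi_j:\mathbb R\to\mathbb R$ whose difference quotients lie in $[\varepsilon,1/\varepsilon]$. Thus $\psi=(\psi_j)$ is the gradient of a strongly convex function, and the system

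$$Ax'=b',\qquad \psi(x')=A^{\mathsf T}p'+\gamma'$$

has a solution whenever $b'$ is in the range of $A$.

The difference of two solutions, for possibly different data, satisfies $\Delta x=D(A^{\mathsf T}\Delta p+\Delta\gamma)$ for some positive diagonal $D$. Multiplication by $A$ shows that

$$\Delta\gamma=0\ \Rightarrow\ \Delta x=K_D\Delta b,\qquad\quad \Delta b=0\ \Rightarrow\ \Delta p\in-K_D^{\mathsf T}\Delta\gamma+\ker A^{\mathsf T}.$$

Take $(x^*,\pi^*)\in Z^*$, and let $v=A^{\mathsf T}p+\gamma$ and $v^*=A^{\mathsf T}\pi^*$. The pairs $(x+\varepsilon v,p)$ and $(x^*+\varepsilon v^*,\pi^*)$ solve the system with the respective data

$$(b_1,\gamma_1)=(b+\beta+\varepsilon Av,\ \gamma+\varepsilon x),\qquad (b_0,\gamma_0)=(b+\varepsilon Av^*,\ \varepsilon x^*).$$

Compare them with solutions for the mixed data $(b_0,\gamma_1)$ and $(b_1,\gamma_0)$. After shifting the multipliers within $\ker A^{\mathsf T}$, the mixed solutions take the respective forms

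$$\big(x+\varepsilon v-K_1(b_1-b_0),\ \ \pi^*-K_2^{\mathsf T}(\gamma_1-\gamma_0)\big),$$

$$\big(x^*+\varepsilon v^*+K_3(b_1-b_0),\ \ p+K_4^{\mathsf T}(\gamma_1-\gamma_0)\big),$$

where each $K_i$ is of the form $K_D$.

Let $\varepsilon\to0$ along a sequence on which all four matrices converge. The graph of $\partial h$ is closed, and the linear map carrying it to the graph of $\psi$ tends to the identity. The two limits are therefore a $(0,\gamma)$-pair and a $(\beta,0)$-pair. Take $K=\lim K_1$ and $K'=\lim K_4$. ■

## 4. Linear Programming

We now turn to

$$\text{minimize } c^{\mathsf T}x\quad\text{subject to } Ax=b,\quad l\le x\le u, \tag{LP}$$

where $l\in[-\infty,\infty)^n$, $u\in(-\infty,\infty]^n$ and $l\le u$. Here $h(x)$ equals $c^{\mathsf T}x$ on the box $[l,u]$ and $+\infty$ elsewhere. Thus $\operatorname{prox}_h(w)=P(w-c)$, where $P$ is the projection onto the box.

Suppose (LP) has an optimal solution, with value $h^*$. Then $Z^*=X^*\times\Pi^*$ is the product of the primal and dual optimal sets. Let $\Phi(\pi)=\inf_x\{h(x)+\pi^{\mathsf T}(b-Ax)\}$ be the dual function. The *sharpness* of (LP) is the largest $\theta\in(0,\infty]$ such that

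$$\operatorname{dist}(x,X^*)\le\frac{c^{\mathsf T}x-h^*}{\theta},\qquad \operatorname{dist}(\pi,\Pi^*)\le\frac{h^*-\Phi(\pi)}{\theta}$$

for all feasible $x$ and all $\pi$ with $\Phi(\pi)$ finite. Such a positive number exists by Hoffman's (1952) error bound for linear inequalities. Similar constants are used by Xiong and Freund (2023).

**Lemma 4.** Suppose (LP) has an optimal solution, and let $\nu=1+\sigma_{\max}+1/\sigma_{\min}$. Given $z$ and $(x^*,\pi^*)\in Z^*$, put $M=(x-x^*)^{\mathsf T}(v-A^{\mathsf T}\pi^*)$. Then

(i) $\operatorname{dist}(z,Z^*)\le\nu\|g\|+(M+\|g\|^2/\sigma_{\min})/\theta$;

(ii) if $\|g\|<\theta$, then $\operatorname{dist}(z,Z^*)\le\nu\|g\|$.

**Proof.** Let $p=\pi-\beta$ and $\gamma=G\xi$. By (2), $(x,p)$ is a $(\beta,\gamma)$-pair. Take $\hat z=(\hat x,\hat p)$ from Lemma 3. Since $K'^{\mathsf T}G=K'^{\mathsf T}-A$,

$$\|z-\hat z\|=\big\|g+\big(K\beta,\ (A-K'^{\mathsf T})\xi\big)\big\|\le\nu\|g\| .$$

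The point $\hat x$ minimizes $(c-\gamma)^{\mathsf T}x'$ over the feasible set, and $\hat p$ maximizes $\Phi(p')+\beta^{\mathsf T}p'$. Hence, for every $(x^*,\pi^*)\in Z^*$,

$$\operatorname{dist}(\hat x,X^*)\le\frac{\gamma^{\mathsf T}(\hat x-x^*)}\theta,\qquad \operatorname{dist}(\hat p,\Pi^*)\le\frac{\beta^{\mathsf T}(\hat p-\pi^*)}\theta. \tag{3}$$

We have $M=\gamma^{\mathsf T}(x-x^*)+\beta^{\mathsf T}(p-\pi^*)$, so the two numerators add up to $M+\gamma^{\mathsf T}(K'-K)\beta$. Because $A(K'-K)=0$, the last term equals $\xi^{\mathsf T}(K'-K)\beta$. It is therefore at most $2\|\xi\|\|\beta\|/\sigma_{\min}\le\|g\|^2/\sigma_{\min}$. This proves (i).

For (ii), choose $x^*$ and $\pi^*$ in (3) nearest to $\hat x$ and $\hat p$. Since $A(\hat x-x^*)=0$, we may replace $\gamma$ by $\xi$ there. If $\|g\|<\theta$, both distances must vanish, and so $\hat z\in Z^*$. ■

Under (C), define

$$L=\max\{\|H\|/\rho,\ 1/\rho'\}^{1/2},\qquad \Lambda=L\nu .$$

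Then $|z|\le L\|z\|$ for all $z$. The next theorem is the only place where we allow the relaxation factor to vary.

**Theorem 2.** Suppose (LP) has an optimal solution and $\rho,\rho'$ satisfy (C). Let iteration $k$ use any relaxation factor $\rho_k\in(0,\rho]$, with $\lambda$ and $\lambda'$ unchanged. Then, for all $k\ge0$,

$$\delta_{k+1}^2\le\Big(1-\frac{\rho_k}{\rho}\cdot\frac{\mu}{\Lambda^2+2\Lambda\delta_k/\theta}\Big)\delta_k^2 .$$

**Proof.** Let $z=z^k$, $\delta=\delta(z)$ and $E=\delta^2-\delta(Sz)^2$. Take $z^*\in Z^*$ with $|z-z^*|=\delta$. Lemma 1 gives $E\ge2M+\mu\|g\|^2$ and $M\ge0$. By Lemma 4(i),

$$\delta\le\Lambda\sqrt{E/\mu}+\frac{\Lambda E}{\mu\theta}.$$

Multiply by $2\delta$ and use $2\delta\Lambda\sqrt{E/\mu}\le\delta^2+\Lambda^2E/\mu$. The result is

$$\delta^2\le(\Lambda^2+2\Lambda\delta/\theta)\,E/\mu,$$

which is the claim for $\rho_k=\rho$. In general, $z^{k+1}=(1-\rho_k/\rho)z^k+(\rho_k/\rho)Sz^k$, and the claim follows from the convexity of $\delta(\cdot)^2$. ■

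If $\inf_k\rho_k>0$, then $\delta_k$ decreases geometrically from the first iteration. Since $P$ is nonexpansive, $\operatorname{dist}(x^{k+1},X^*)$ is bounded by a constant multiple of $\delta_k$, as is $\operatorname{dist}(\pi^k,\Pi^*)$. The global linear convergence proved by Eckstein and Bertsekas therefore holds throughout (C).

## 5. Linear Convergence Rate

We return to constant parameters and show that (1) is the exact rate. We first bound the asymptotic rate of a single trajectory, and then make the bound uniform. For a set $J$ of columns, $A_J$ denotes the corresponding submatrix.

**Lemma 5.** Let $\rho,\rho'>0$.

(i) Every positive singular value $s$ of every $A_J$ satisfies $R(s)\le\tau$.

(ii) Condition (C) implies $\tau<1$. The converse holds if $\rho'=\rho$, or $\rho'<2$, or $\sigma_{\max}\ge1$.

**Proof.** For $t>0$, a real monic quadratic $\varphi$ has both roots in $|\zeta|<t$ if and only if

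$$\varphi(0)<t^2,\qquad\varphi(t)>0,\qquad\varphi(-t)>0 .$$

For $\varphi_s$, these inequalities are affine in $s^2$. Hence $R(s)\le\tau$ on $[\sigma_{\min},\sigma_{\max}]$. If $J'$ indexes a maximal independent set of columns of $A_J$, then $A_JA_J^{\mathsf T}\succeq A_{J'}A_{J'}^{\mathsf T}$, and the two matrices have the same range. The positive singular values of $A_J$ thus lie in $[\sigma_{\min},\sigma_{\max}]$, which proves (i).

With $\omega=(1-\rho/2)(1-\rho'/2)$, we have

$$\varphi_s(0)=1-s^2\big[1-(1-\rho)(1-\rho')\big],\qquad \varphi_s(1)=s^2\rho\rho',\qquad \varphi_s(-1)=4\big[1-s^2(1-\omega)\big].$$

So (C) implies $\tau<1$. Conversely, $\tau<1$ implies $\rho<2$ and $\omega>1-1/\sigma_{\max}^2$. Each of the three side conditions then gives $\rho'<2$. ■

We need a description of $S$ relative to a fixed point. Let $\mathcal I=(I_1,\dots,I_n)$ be a family of nonempty closed intervals in $[-\infty,\infty]$. Define the *centered map*

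$$S_{\mathcal I}(y,\pi)=\big((1-\rho)y+\rho x,\ \pi-\rho'Ax\big),\qquad x_j=\int_0^{w_j}\mathbf 1_{I_j}(s)\,ds,\qquad w=Gy+A^{\mathsf T}\pi .$$

These maps have three properties.

(a) Moving the origin to a Kuhn-Tucker pair $(x^*,\pi^*)$ of (LP) turns $S$ into a centered map. The intervals are $I_j=[l_j,u_j]-x_j^*+\bar c_j$, where $\bar c=c-A^{\mathsf T}\pi^*$.

(b) Every centered map is the map $S$ of a linear program with matrix $A$ that has the origin as a Kuhn-Tucker pair. To see this, take $b=0$, let $c_j$ be the point of $I_j$ nearest to 0, and put $[l_j,u_j]=I_j-c_j$. An interval $\{+\infty\}$ or $\{-\infty\}$ is first replaced by $\{0\}$, which does not change the map.

(c) The families $\mathcal I$, parametrized by their endpoints, form a compact space. The point $S_{\mathcal I}z$ depends continuously on $(\mathcal I,z)$, and $S_{t\mathcal I}(tz)=tS_{\mathcal I}z$ for $t>0$.

The following lemma is a local form of Lemmas 5 and 6 of Liu, Lu and Ge (2027). We include their argument for completeness.

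**Lemma 6.** Let $X(t)$ and $U(t)$ be vector power series with nonnegative coefficients, convergent for $|t|<r$, where $0<r<\infty$. Suppose that

$$U(t)+W(t)X(t)=f(t)$$

for real $t<r$ near $r$, where $W$ and $f$ are real analytic near $r$, and $W(r)$ is symmetric positive definite. Then both series have radius of convergence greater than $r$.

**Proof.** A minimizer $a$ of $a^{\mathsf T}W(r)a$ over the unit simplex satisfies $W(r)a>0$ componentwise. After a small perturbation, we also have $a>0$. Multiplying the identity by $a^{\mathsf T}$ gives

$$\sum_i e_i(t)Y_i(t)=a^{\mathsf T}f(t),$$

where the $Y_i$ are the components of $X$ and $U$, and the $e_i$ are analytic and positive near $r$.

There are constants $N,\alpha>0$ with the following property. For all real $t$ near $r$, we have $e_i(t)\ge1/N$, and the $k$th Taylor coefficients of $e_i$ and $a^{\mathsf T}f$ at $t$ have modulus at most $N\alpha^k$. For such $t<r$, let $b_k$ be the sum of the $k$th Taylor coefficients of the $Y_i$ at $t$. These coefficients are all nonnegative, so comparison of the two sides yields

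$$b_k\le N^2\Big(\alpha^k+\sum_{j=1}^k\alpha^jb_{k-j}\Big).$$

By induction, $b_k\le N^2[\alpha(1+N^2)]^k$. Fix $0<\varepsilon<1/[\alpha(1+N^2)]$, and choose $t>r-\varepsilon$. Rearranging nonnegative terms gives $\sum_iY_i(t+\varepsilon)=\sum_kb_k\varepsilon^k<\infty$. ■

**Lemma 7.** Suppose (C) holds and (LP) has an optimal solution. Let $z^\infty=(x^*,\pi^*)$ be the limit of the iterates, and put

$$F=\{j:l_j<x_j^*<u_j\},\qquad J=\{j:l_j<u_j,\ \bar c_j=0\}\supseteq F .$$

Let $\tau_0\in[\,|1-\rho|,1)$ be such that

- $R(s)\le\tau_0$ for each positive singular value $s$ of $A_F$;
- $\varphi_s$ has no real root greater than $\tau_0$, for each positive singular value $s$ of $A_J$.

Then $\limsup_k|z^k-z^\infty|^{1/k}\le\tau_0$. In particular, this holds for $\tau_0=\tau$.

**Proof.** Move the origin to $z^\infty$, and let $w^k=Gy^k+A^{\mathsf T}\pi^k$ and $E=J\setminus F$. By Theorems 1 and 2, $z^k\to0$ geometrically. After discarding finitely many iterations, property (a) gives

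$$x_j^{k+1}=w_j^k\quad(j\in F),\qquad x_j^{k+1}=0\quad(j\notin J).$$

For each $j\in E$, either $x_j^{k+1}=\max\{w_j^k,0\}$ for all $k$, or $x_j^{k+1}=\min\{w_j^k,0\}$ for all $k$. Changing the sign of a variable and of its column does not affect any singular value, so we may assume the first alternative.

Let $\tilde x,\tilde v,\tilde y,\tilde\pi$ be the power series in $t$ whose $k$th coefficients are $x^{k+1}$, $w^k-x^{k+1}$, $y^k$ and $\pi^k$. All four have radius of convergence greater than 1. We have $\tilde v_F=0$, and $\tilde x$ vanishes outside $J$. The series $\tilde x_E$ and $-\tilde v_E$ have nonnegative coefficients.

The recursion gives

$$\tilde y=\frac{y^0+\rho t\,\tilde x}{1-(1-\rho)t},\qquad \tilde\pi=\frac{\pi^0-\rho't\,A\tilde x}{1-t}. \tag{4}$$

Substitute these into $\tilde v=G\tilde y+A^{\mathsf T}\tilde\pi-\tilde x$, and write $\zeta=1/t$. We obtain

$$\tilde v=B(t)\tilde x+f(t), \tag{5}$$

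where

$$B(t)=\frac{(\zeta-1)^2I+[(\rho+\rho')(\zeta-1)+\rho\rho']A^{\mathsf T}A}{(1-\zeta)(\zeta-1+\rho)},\qquad f(t)=\frac{Gy^0}{1-(1-\rho)t}+\frac{A^{\mathsf T}\pi^0}{1-t}.$$

Both $B$ and $f$ are analytic on the annulus $1<|t|<1/\tau_0$, where $1/0=\infty$. The eigenvalues of the $JJ$ block of the numerator of $B$ are the numbers $\varphi_s(\zeta)$, with $s^2$ an eigenvalue of $A_J^{\mathsf T}A_J$. The same holds for $F$, and $\varphi_0(\zeta)=(\zeta-1)^2$. By the hypotheses on $\tau_0$, the block $B_{FF}$ is nonsingular on the whole annulus, and $B_{JJ}$ is positive definite for real $t\in(1,1/\tau_0)$.

Let $r>1$ be the least radius of convergence among the components of $\tilde x_E$ and $\tilde v_E$, with $r=\infty$ if $E$ is empty. The rows of (5) in $F$ give

$$\tilde x_F=-B_{FF}^{-1}(B_{FE}\tilde x_E+f_F).$$

This formula continues $\tilde x_F$ analytically to the disc $|t|<\min\{r,1/\tau_0\}$. On the part of that disc where $|t|>1$, the rows in $E$ give

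$$-\tilde v_E+\big(B_{EE}-B_{EF}B_{FF}^{-1}B_{FE}\big)\tilde x_E=B_{EF}B_{FF}^{-1}f_F-f_E .$$

Terms involving $F$ are omitted if $F$ is empty. If $r<1/\tau_0$, the Schur complement in parentheses is positive definite at $t=r$, and Lemma 6 contradicts the definition of $r$.

Thus $\tilde x$ is analytic on $|t|<1/\tau_0$. By (4), so are $\tilde y$ and $\tilde\pi$, since $\tilde\pi$ is already known to be analytic at $t=1$. The root test gives the bound. Lemma 5 shows that $\tau_0=\tau$ is admissible. ■

We can now state the main result.

**Theorem 3.** Fix the scaled matrix $A$ and constants $\rho,\rho'>0$, and define $\tau$ by (1).

(i) Suppose (C) holds. Then $\tau<1$. For each $\bar\tau\in(\tau,1)$ there is a constant $C$, depending only on $A,\rho,\rho',\bar\tau$, with the following property. For all $b,c,l,u$ such that (LP) has an optimal solution, and for every starting point, the iterates converge to some $z^\infty\in Z^*$ and

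$$|z^k-z^\infty|\ \le\ C\,\delta_0\,\bar\tau^{\,k-C\delta_0/\theta}\qquad\forall\,k\ge0 .$$

(ii) Suppose (C) holds and (LP) is infeasible or unbounded. Then there are vectors $z^\infty$ and $e\ne0$ such that

$$\limsup_k|z^k-z^\infty-ke|^{1/k}\le\tau .$$

(iii) Whether or not (C) holds, there are a solvable program (LP) with matrix $A$ and a starting point such that $\operatorname{dist}(z^k,Z^*)\ge\tau^k$ for all $k$.

(iv) Suppose $\rho'=\rho$, or $\rho'<2$, or $\sigma_{\max}\ge1$. Then $\{z^k\}$ converges for every solvable program with matrix $A$ and every starting point if and only if (C) holds.

**Proof.** *Part (i).* Lemma 5 gives $\tau<1$. All constants below depend only on $A,\rho,\rho',\bar\tau$.

Let $r(z)=|z-Sz|$ and $r_k=r(z^k)$. Since $S$ is nonexpansive, $r_k$ is nonincreasing and $r(z)\le2\delta(z)$. Also $r(z)=|(\rho\xi,\rho'\beta)|$ is a norm of $g$. By Lemma 4(ii), there are therefore $c_0>0$ and $a\ge1$ such that

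$$\delta(z)<c_0\theta\quad\Rightarrow\quad\delta(z)\le a\,r(z). \tag{6}$$

Let $k_0$ be the first index with $\delta_k<c_0\theta$. For $k<k_0$, Theorem 2 gives

$$\delta_{k+1}\le\delta_k-\frac{\mu\,\delta_k}{2(\Lambda^2+2\Lambda\delta_k/\theta)}\le\delta_k-c_1\theta,\qquad c_1=\frac{\mu}{2(\Lambda^2/c_0+2\Lambda)} .$$

Hence $k_0\le\delta_0/(c_1\theta)$, and (6) applies to every $z^k$ with $k\ge k_0$.

We now argue as in the uniformity lemma of Fenichel (1971). Write $r_{\mathcal I}(z)=|z-S_{\mathcal I}z|$. By (c), the set

$$\mathcal K=\{(\mathcal I,z):\ |z|\le a,\ r_{\mathcal I}(z)=1\}$$

is compact. By (b) and Lemma 7, each of its points satisfies $r_{\mathcal I}(S_{\mathcal I}^jz)<\bar\tau^{\,j}$ for some $j\ge1$. For fixed $j$, this inequality defines an open set. There is consequently an $N$ such that every point of $\mathcal K$ satisfies it for some $j\in\{1,\dots,N\}$.

Consider any $k\ge k_0$ with $r_k>0$. Move the origin to the point of $Z^*$ nearest to $z^k$, and divide all variables by $r_k$. By (a), (c) and (6), this produces a point of $\mathcal K$. Hence $r_{k+j}\le\bar\tau^{\,j}r_k$ for some $j\in\{1,\dots,N\}$. The same is trivially true if $r_k=0$.

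Apply this repeatedly, and use the monotonicity of $r_k$ between the selected indices. For $k\ge k_0$, we obtain

$$\delta_k\le a\,r_k\le a\,\bar\tau^{\,k-k_0-N}r_{k_0}\le2a\,\delta_0\,\bar\tau^{\,k-k_0-N}.$$

The last expression also bounds $\delta_k$ when $k<k_0$, because it is then at least $\delta_0$. By Theorem 1, (i) holds with $C=\max\{4a\bar\tau^{-N},1/c_1\}$.

*Part (ii).* The map $S$ is piecewise affine and nonexpansive. Kohlberg (1980) proved that every such map has an invariant half-line: there are $z^\circ$ and $e$ with

$$S(z^\circ+te)=z^\circ+(t+1)e\qquad\forall\,t\ge0 .$$

Here $e\ne0$, since $S$ has no fixed point. By nonexpansiveness, the differences $d^k=z^k-z^\circ-ke$ are bounded.

Let $w^\circ+kw'$ be the argument of the projection $P$ at the point $z^\circ+ke$. Subtracting the two recursions gives $d^{k+1}=S_{\mathcal I^k}d^k$, where

$$I_j^k=[l_j,u_j]-w_j^\circ-kw_j' .$$

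If $w_j'=0$, this interval does not depend on $k$. Otherwise, for any given bounded set, it either contains the set for all large $k$ or misses it for all large $k$. Thus $\{d^k\}$ eventually follows one fixed centered map. Property (b) and Lemma 7 now give (ii).

*Part (iii).* Given a set $J$, take $b=0$ and $c=0$. Let the variables in $J$ be free, and fix the others at zero. If $J$ is empty, then $X^*=\{0\}$ and $y^k=(1-\rho)^ky^0$. This settles the case $\tau=|1-\rho|$.

Otherwise, $\tau=R(s)$ for a positive singular value $s$ of some $A_J$. Let $\bar y$ and $\bar\pi$ be corresponding unit right and left singular vectors, with $\bar y$ padded by zeroes. The plane spanned by $(\bar y,0)$ and $(0,\bar\pi)$ is invariant under $S$, which acts on it by the matrix

$$\begin{pmatrix}1-\rho s^2&\rho s\\-\rho's(1-s^2)&1-\rho's^2\end{pmatrix}.$$

The characteristic polynomial of this matrix is $\varphi_s$. Moreover, the plane is orthogonal to the subspace

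$$Z^*=\{x:Ax=0,\ x_j=0\ \ \forall j\notin J\}\times\ker A_J^{\mathsf T}.$$

If the roots are real, start from a dominant eigenvector. If they are not, start from any nonzero point of the plane. In both cases $\operatorname{dist}(z^k,Z^*)=\|z^k\|$ is at least a positive multiple of $\tau^k$, and we may scale $z^0$ to make the multiple 1.

*Part (iv).* Sufficiency is Theorem 1. If (C) fails, Lemma 5(ii) gives $\tau\ge1$. The trajectory in (iii) then stays away from the fixed points of $S$, so it cannot converge. ■

Theorem 3 has two limitations. The constant $C$ comes from compactness and is not explicit, whereas the weaker estimate of Theorem 2 is explicit. Also, $\tau$ describes the worst program with the given matrix. An individual trajectory may converge faster, and Lemma 7 gives a bound adapted to its limit.

## 6. Consequences and Examples

Multiplying all the $q_i$ by a common factor multiplies the scaled matrix by a scalar, and leaves $\kappa=\sigma_{\max}/\sigma_{\min}$ unchanged. We can therefore optimize the rate over this factor and the relaxation parameters.

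**Corollary 1.** The least value of $\tau$ over all common multiples of the weights and all $\rho,\rho'>0$ is

$$\sqrt{\frac{\kappa^2-1}{\kappa^2+1}}\ .$$

It is attained at $\rho=\rho'=1/\sigma_{\max}^2=2/(\kappa^2+1)$.

**Proof.** We have $R(s)^2\ge|\varphi_s(0)|=|1-s^2(\rho+\rho'-\rho\rho')|$. The larger of the values at $\sigma_{\min}$ and $\sigma_{\max}$ is at least $(\kappa^2-1)/(\kappa^2+1)$.

For the stated parameters, this ratio equals $1-\rho$, and $\varphi_{\sigma_{\max}}(\zeta)=\zeta^2-(1-\rho)$. The polynomial $\varphi_{\sigma_{\min}}$ has constant term $1-\rho$ and discriminant $4\kappa^{-2}(\kappa^{-2}-\rho)\le0$. Hence $\tau=\sqrt{1-\rho}$. ■

With $\sigma_{\max}\le1$ and a single penalty, the same argument gives $\tau^2\ge1-\kappa^{-2}$. For large $\kappa$, going beyond the original weights therefore halves the worst-case asymptotic number of iterations per digit, and no choice in Corollary 1 does better. This comparison concerns $\tau$ only, since $C$ also changes with the parameters.

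Next, consider the use of two penalties. For an assignment or transportation matrix with $q_i=d(i)$, the matrix $AA^{\mathsf T}$ is, up to signs, half the normalized Laplacian of a bipartite graph. Thus $\sigma_{\max}=1$. By Theorem 3(iv), the method converges on all solvable programs with such a matrix exactly when $\rho<2$ and $\rho\lambda'<2\lambda$.

The case $\sigma_{\max}<1$, $\rho<2\le\rho'$ is not covered by Theorem 3(iv), and we do not know the convergence region there. The inequality $\tau<1$ is not sufficient in that case. Take

$$A=(1/4),\qquad b=c=0,\qquad l=-1,\qquad u=\infty,\qquad \rho=1,\qquad \rho'=56 .$$

The values of $\varphi_{1/4}$ at $0,1,-1$ are $15/16$, $7/2$, $3/8$, so $\tau<1$. Nevertheless, $S$ has the cycle

$$(2,-65/4)\ \to\ (-1,-9/4)\ \to\ (-1,47/4)\ \to\ (2,-65/4).$$

The delay of order $\delta_0/\theta$ in Theorem 3(i) is unavoidable whenever $\ker A\ne\{0\}$. Let $\bar y$ be a unit kernel vector of minimal support. Take $b=0$ and $c=\theta\bar y$, require $\bar y_jx_j\ge0$ on the support of $\bar y$, and fix the other variables at zero. The feasible set is the ray through $\bar y$, and the dual function vanishes wherever it is finite, so the sharpness is $\theta$. For $t\ge\theta$,

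$$S(t\bar y,0)=\big((t-\rho\theta)\bar y,\,0\big),\qquad \delta(t\bar y,0)=t/\sqrt\rho .$$

Starting from $t\ge2\theta$, the method needs at least $\delta_0/(2\sqrt\rho\,\theta)$ iterations to halve the distance.

Finally, Eckstein and Bertsekas observed finite termination on most of their assignment problems, and did not know when it is guaranteed. The proof of Lemma 7 supplies a sufficient condition. For $\sigma_{\max}<1$, the statement is essentially contained in Liu, Lu and Ge (2027). The assignment experiments have $\sigma_{\max}=1$.

**Corollary 2.** Let $\rho=\rho'=1$ and $\sigma_{\max}\le1$. Suppose (LP) has a unique optimal solution, and that each of its components is at a bound. Then the method terminates finitely from every starting point. This applies to assignment problems with bounds $0\le x\le1$ and a unique optimal assignment.

**Proof.** In Lemma 7, the set $F$ is empty. The polynomial $\varphi_s(\zeta)=(1-s^2)(\zeta-1)^2+s^2\zeta^2$ has no positive root for $0<s\le1$. We may thus take $\tau_0=0$, and (5) holds for all real $t>1$.

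For $t\ge2$, we have $B(t)\succeq I/t$, the function $f(t)$ is bounded, and $\tilde x(t)^{\mathsf T}\tilde v(t)\le0$. It follows from (5) that $\|\tilde x(t)\|\le t\|f(t)\|=O(t)$. Since $\tilde x$ has nonnegative coefficients, it is a polynomial. Hence $x^k=y^k=x^*$ for all large $k$, and $\pi^k$ is then constant. ■
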